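# A Short Proof of Model-Pursuit Consistency for the Group MCP

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Wei and Ma (2012) separate the linear from the nonlinear components of an additive model by spline regression with a group minimax concave penalty. Their main theorem asserts that the penalized estimator equals the oracle estimator with probability tending to one. This note gives a short proof. One Pythagorean identity replaces their two probabilistic lemmas, and a direct comparison of criterion values replaces the Karush–Kuhn–Tucker conditions. The errors need only a finite variance. The setting is a fixed number of covariates with a continuous density and positive marginals, smooth components, quasi-uniform knots of the rate-optimal number, a convexity condition, and the original rate condition on penalty and signal. The printed theorem mixes two normalizations of the penalty and is false if read literally. The proof covers both normalizations, with the hypotheses expressed in the one being used.

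**Keywords:** Group selection; Minimax concave penalty; Oracle property; Partially linear models; Splines

## 1. Introduction

Let $(y_i,x_{i1},\dots,x_{ip})$, $1\le i\le n$, be independent observations from the additive model

$$y_i=\mu+\sum_{j=1}^p f_j(x_{ij})+\varepsilon_i,\qquad x_{ij}\in[a,b]. \tag{1}$$

Write $S_1$ for the set of $j$ such that $f_j$ is affine, and $S_2$ for its complement. When $S_1$ is known, (1) is a partially linear model, whose theory is surveyed by Härdle, Liang and Gao (2000). Model pursuit is the problem of learning $S_1$ from the data.

Zhang, Cheng and Liu (2011) approached this problem with smoothing splines. Huang, Wei and Ma (2012), cited below as HWM, expanded the nonlinear parts in regression splines and applied the minimax concave penalty (MCP) of Zhang (2010) to each group of coefficients. Their Theorem 1 says that, with probability tending to one, the result is the least squares fit that one would compute knowing $S_1$.

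Their proof follows Zhang (2010), as does the treatment of grouped linear regression by Huang, Breheny and Ma (2012). Convexity reduces the problem to the Karush–Kuhn–Tucker conditions. The oracle estimator satisfies these on the intersection of two events: its nonzero groups are large, and its residual is nearly orthogonal to the other groups. HWM bound each event in a separate lemma, using explicit inverse matrices and treating noise and bias separately. They import a sub-Gaussian maximal inequality from Huang, Horowitz and Wei (2010), and they also rely on eigenvalue bounds for the spline design.

The observation made here is that the two events concern orthogonal parts of one vector. Project the error onto the span of the spline design. The projection is the sum of the oracle's estimation error and its projected residual, so its length bounds both. The mean square of that length is a dimension count plus the approximation error. A completed square then shows that every other point has a larger criterion value than the oracle. No optimality conditions for the penalized problem, matrix inverses or exponential inequalities are needed. The eigenvalue bounds are also proved here, so the only results quoted are two textbook facts about splines.

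The ingredients are familiar. The quadratic lower bound on the MCP is its weak convexity (Zhang 2010; Loh and Wainwright 2015). Global optimality of the oracle estimator has been studied by Kim, Choi and Oh (2008), Fan and Lv (2011), Kim and Kwon (2012) and Zhang and Zhang (2012), and comparing criterion values directly is an idea from this literature. Jiao, Jin and Lu (2017) state an oracle result for a group $\ell_0$ penalty in terms of a single noise level, the length of the unprojected error. The population inequality in Lemma 1 is a variant of Lemma 1 of Stone (1985). What this note contributes is the short route through these ideas.

Section 2 defines the estimator. Section 3 states the theorem and compares it with the printed version. Section 4 shows by example why the printed wording has to be amended, and Section 5 concludes. Proofs are in the Appendix.

## 2. The regression pursuit estimator

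Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_2$ is the norm of $L_2[a,b]$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

### 2.1 Spline approximation

Let $m=m_n$, and let $B=(B_1,\dots,B_{m+2})'$ be the normalized B-splines of fixed degree $l\ge1$ on a partition of $[a,b]$ whose subintervals all have length of order $1/m$. They are nonnegative and sum to one, so $\|B(t)\|\le1$. Two standard facts are used.

* **Approximation** (de Boor 2001, Chapter XII). Suppose $f^{(k)}$ is Lipschitz of order $\alpha\in(0,1]$, with $k\le l$, and put $d=k+\alpha$. Then some spline $s$ satisfies
$$\sup_t|f(t)-s(t)|\le Cm^{-d}. \tag{2}$$
* **Stability** (DeVore and Lorentz 1993, Chapter 5). For all $v\in\mathbb R^{m+2}$,
$$c\|v\|^2/m\le\|v'B\|_2^2\le C\|v\|^2/m. \tag{3}$$

Affine functions are splines, and they already have unpenalized coefficients in the model. They must be removed from the basis, since otherwise the Gram matrix below is singular. Let $N$ be the two-dimensional space of vectors $v$ for which $v'B$ is affine. Let the columns of $U$ be an orthonormal basis of $N^\perp$, and put $\varphi=U'B$. Every spline is then uniquely an affine function plus $\varphi'\theta_j$, with $\theta_j\in\mathbb R^m$.

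### 2.2 Penalized profile least squares

Let $Z_j$ be the $n\times m$ matrix with rows $\varphi(x_{ij})'$, and let $Z=(Z_1,\dots,Z_p)$. Let $Q$ be the orthogonal projection onto the orthogonal complement of the constant vector and the $p$ covariate vectors. This accounts for both the centering and the profiling in HWM. Put

$$W_j=QZ_j/\sqrt n,\qquad W=(W_1,\dots,W_p),\qquad A_j=W_j'W_j.$$

For $\lambda,\gamma>0$, the MCP is

$$\rho_\gamma(t;\lambda)=\lambda\int_0^t\Big(1-\frac{x}{\gamma\lambda}\Big)_+dx=\frac{\gamma\lambda^2}{2}-\frac{(\gamma\lambda-t)_+^2}{2\gamma},\qquad t\ge0. \tag{4}$$

The estimator $\hat\theta$ is a global minimizer of

$$L(\theta)=\frac1{2n}\|Q(y-Z\theta)\|^2+\sum_{j=1}^p\rho_\gamma(|\theta_j|;\lambda), \tag{5}$$

where the norm on group $j$ is one of

$$\text{(N1)}\quad|\theta_j|=\|\theta_j\|,\qquad\qquad\text{(N2)}\quad|\theta_j|=(m\,\theta_j'A_j\theta_j)^{1/2}.$$

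Both occur in HWM. Their proof analyzes (N1); see their equations (16) and (17). Their equation (9) defines the estimator by the penalty $\rho_{\gamma_0}\big((\theta_j'A_j\theta_j)^{1/2};\sqrt m\lambda\big)$ with $\gamma_0>1$. This is (N2) with $\gamma=m\gamma_0$, because $\rho_{\gamma_0}(t;\sqrt m\lambda)=\rho_{m\gamma_0}(\sqrt m\,t;\lambda)$.

Set $\hat S_1=\{j:\hat\theta_j=0\}$. Regressing $y-Z\hat\theta$ on the constant and the covariates gives slopes $\hat\beta_j$. Put $\hat\beta_{(1)}=(\hat\beta_j:j\in\hat S_1)$, and let $\hat f_j(t)$ be $\hat\beta_jt+\varphi(t)'\hat\theta_j$, centered to have sample mean zero.

The oracle estimator $\tilde\theta$ minimizes $\|Q(y-Z\theta)\|$ subject to $\theta_j=0$ for $j\in S_1$. The same formulas, applied to $(\tilde\theta,S_1)$, define $\tilde\beta_{(1)}$ and $\tilde f_j$.

## 3. Theoretical properties

The assumptions are as follows.

**(A1)** The number $p$ and the set $S_1$ are fixed. The covariate vectors are i.i.d. The errors are i.i.d., independent of the covariates, with mean zero and variance $\sigma^2<\infty$.

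**(A2)** For $j\in S_2$, $f_j^{(k)}$ is Lipschitz of order $\alpha\in(0,1]$, where $k\le l$ and $d=k+\alpha>1/2$.

**(A3)** The covariate vector has a continuous density on $[a,b]^p$, and each marginal density is bounded away from zero and infinity.

These are the assumptions of HWM without their sub-Gaussian tail condition. Independence of errors and covariates, the bound $k\le l$ and the comparable knot spacings are used there without comment. The last of these enters through eigenvalue bounds of order $1/m$.

For $j\in S_2$, take a spline approximating $f_j$ as in (2) and write it as an affine function plus $\varphi'\theta_{0j}$. For $j\in S_1$, put $\theta_{0j}=0$. Then

$$Qy=Q(Z\theta_0+\delta+\varepsilon),\qquad\max_i|\delta_i|\le Cm^{-d}, \tag{6}$$

where $\delta$ depends only on the covariates. Define $\theta_*=\min_{j\in S_2}|\theta_{0j}|$, with $\min\emptyset=\infty$. (The index set $S_1$ in the definition in HWM is a misprint.)

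Let $\kappa$ be the largest and $\bar\kappa$ the smallest number such that, for all $h$ and $j$,

$$\|Wh\|^2\ge\kappa\sum_{j=1}^p|h_j|^2,\qquad\|W_jh_j\|^2\le\bar\kappa|h_j|^2. \tag{7}$$

Set $\kappa=0$ if $W'W$ is singular. Under (N1), $\kappa$ is the smallest eigenvalue $c_{\min}$ of $Z'QZ/n$.

**Theorem 1.** *Use either (N1) or (N2). Assume (A1)–(A3) and $m\asymp n^{1/(2d+1)}$. Suppose that $\gamma\kappa>1$ and $\theta_*>\gamma\lambda$ with probability tending to one, and that*

$$\frac1{m^{(2d-1)/2}(\theta_*-\gamma\lambda)}+\frac1{\lambda\sqrt n}\to0 \tag{8}$$

*in probability. Then, with probability tending to one, $\tilde\theta$ is the unique minimizer of $L$ and $|\tilde\theta_j|>\gamma\lambda$ for all $j\in S_2$. Consequently,*

$$P\big(\hat\theta=\tilde\theta,\ \ \hat S_1=S_1,\ \ \hat\beta_{(1)}=\tilde\beta_{(1)},\ \ \hat f_j=\tilde f_j\text{ for all }j\in S_2\big)\to1.$$

Condition (8) is condition (13) of HWM, and the conclusions include all of theirs. The wording differs from the printed theorem in three places. Section 4 shows that each change is needed.

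*The eigenvalue condition.* HWM use this condition to assert convexity, for which $\gamma\kappa>1$ is the standard requirement. In their author manuscript it reads $1/(\sqrt m\,\gamma)<c_{\min}$ in the statement and $1/\sqrt{m\gamma}<c_{\min}$ in the proof.

* Under (N1), the second form implies $\gamma\kappa>1$. Indeed $\kappa\le\operatorname{tr}(A_1)/m\le1/m$, so $1/\gamma<m\kappa^2\le\kappa$. The first form is not sufficient.
* Under (N2), either form, written with $\gamma_0$, gives $c_{\min}>1/(\sqrt m\,\gamma_0)$. By Lemma 1, $\kappa\ge c_{\min}/C$, so $\gamma\kappa>\sqrt m/C>1$ with probability tending to one.

*The margin.* Under (N1), $\theta_*-\gamma\lambda$ is exactly the printed margin. Under (N2), it must be computed in the norm that is penalized, and with $\gamma=m\gamma_0$.

*The number of knots.* The printed $m=O(n^{1/(2d+1)})$ is read as an exact order, as in HWM's proof. For smaller $m\to\infty$, the proof below applies unchanged if $\lambda\sqrt n$ in (8) is replaced by $\lambda m^{(2d+1)/2}$. This is the hypothesis of their Lemma 2.

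Thus, under (N1), Theorem 1 contains the statement that the Appendix of HWM sets out to prove. Under (N2), it is the corresponding statement for the estimator that they compute.

If the $f_j$ do not depend on $n$, then with probability tending to one

$$\theta_*\ge c\sqrt m. \tag{9}$$

To see this, note that for $j\in S_2$ the function $f_j$ is at positive $L_2$ distance from the affine functions. Hence $\|\varphi'\theta_{0j}\|_2\ge c$ for large $m$ by (2), and $\|\theta_{0j}\|\ge c\sqrt m$ by (3). Lemma 1 transfers this to (N2). In this case the convexity condition can be dropped.

**Corollary 1.** *Assume (A1)–(A3), with $f_j$ not depending on $n$, and $m\asymp n^{1/(2d+1)}$. Use (N2) with $\gamma=m\gamma_0$ for any fixed $\gamma_0>1$. If $\lambda\sqrt n\to\infty$ and $\lambda\sqrt m\to0$, then the conclusions of Theorem 1 hold.*

This covers fixed values such as $\gamma_0=2.7$. The printed eigenvalue condition excludes them for large $m$, since $c_{\min}\le1/m$.

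## 4. Examples

In both examples $[a,b]=[0,1]$, the errors are standard normal, the splines are piecewise linear with equally spaced knots, and $d=2$. Put $u(t)=t^2-t+1/6$, which is orthogonal to the affine functions in $L_2[0,1]$. The *concavity parameter* means $\gamma$ under (N1) and $\gamma_0$ under (N2).

**Example 1.** Let $p=1$, with a uniform covariate, $f_1=u$ and $m\asymp n^{1/5}$. Take $\lambda=m^{-1/4}$ and concavity parameter $m^{2/3}$.

The hypotheses in the printed statement hold with probability tending to one. Lemma 1 gives $c_{\min}\ge c/m>m^{-7/6}$, (9) gives $\|\theta_{01}\|\ge c\sqrt m\gg m^{2/3}\lambda=m^{5/12}$, and $\lambda\sqrt n\to\infty$.

By (10) and (12) in the Appendix, $|\tilde\theta_1|\ge\theta_*-o_p(1)$, which exceeds $m^{5/12}$ with probability tending to one. The penalty (4) is nondecreasing in $t$ and in $\gamma$. So under either norm,

$$L(\tilde\theta)\ge\rho_{m^{2/3}}(m^{5/12};m^{-1/4})=m^{1/6}/2,\qquad\text{whereas}\qquad L(0)=O_p(1).$$

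Hence $P(\hat\theta=\tilde\theta)\to0$. In terms of Theorem 1, only the condition $\gamma\kappa>1$ fails under (N1), and only the margin condition fails under (N2).

**Example 2.** Let $p=2$, with covariate density $1+u(x_1)u(x_2)$, $f_1=0$ and $f_2=u$. Fix a large $m$, and let $u_m$ be the $L_2$ projection of $u$ onto the splines.

The marginals are uniform, and $x_1$ is uncorrelated with every function of $x_2$. The population residual of the oracle fit is therefore $\varepsilon+(u-u_m)(x_2)$. Its covariance with the spline $u_m(x_1)$ is $\|u_m\|_2^2\|u-u_m\|_2^2>0$. By the law of large numbers, unrestricted least squares improves on the oracle in the first term of (5) by an amount with a positive limit in probability.

With $\lambda=n^{-1/4}$ and concavity parameter $m^2$, the total penalty never exceeds $m^3n^{-1/2}$. Thus $P(\hat\theta=\tilde\theta)\to0$ for each large fixed $m$, and hence also when $m\to\infty$ slowly enough. Along such a sequence all the other hypotheses hold, so an upper bound on $m$ alone is not sufficient.

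## 5. Concluding remarks

Apart from its last step, the proof is nonasymptotic. For any basis and any design with $\gamma\kappa>1$ and $\theta_*>\gamma\lambda$, it gives

$$P(\hat\theta\ne\tilde\theta\mid\text{covariates})\le\frac{\sigma^2pm+\|\delta\|^2}{n\min\{\lambda^2/\bar\kappa,\ \kappa(\theta_*-\gamma\lambda)^2\}}.$$

The factor $\{\log(|S_1|m)\}^{1/2}$ in Lemma 2 of HWM, which (8) does not control, never appears. On the other hand, the bound is linear in $p$, so groupwise tail bounds remain preferable when $p$ grows quickly. The convergence rate and the asymptotic normality in Theorems 2 and 3 of HWM are separate results and are not treated here.

## Appendix

### Proof of Theorem 1

Let $\Pi$ be the orthogonal projection onto the column space of $W$, and put $\eta=\|\Pi(\varepsilon+\delta)\|/\sqrt n$. The oracle residual $r=Q(y-Z\tilde\theta)/\sqrt n$ satisfies $W_j'r=0$ for $j\in S_2$. By (6) and $\Pi Q=\Pi$,

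$$\Pi(\varepsilon+\delta)/\sqrt n=W(\tilde\theta-\theta_0)+\Pi r.$$

The two summands are orthogonal, because $\tilde\theta-\theta_0$ is supported on $S_2$. Hence

$$\|W(\tilde\theta-\theta_0)\|^2+\|\Pi r\|^2=\eta^2. \tag{10}$$

Suppose that $\gamma\kappa>1$ and

$$\eta<\min\big\{\lambda/\sqrt{\bar\kappa},\ \sqrt\kappa\,(\theta_*-\gamma\lambda)\big\}. \tag{11}$$

Then, for every $j$ and every $h_j$,

$$\rho_\gamma(|\tilde\theta_j+h_j|;\lambda)-\rho_\gamma(|\tilde\theta_j|;\lambda)\ge r'W_jh_j-\frac{|h_j|^2}{2\gamma}.$$

There are two cases, one for each term of (10).

* If $j\in S_2$, then $|\tilde\theta_j|\ge\theta_*-\eta/\sqrt\kappa>\gamma\lambda$, so $(\gamma\lambda-|\tilde\theta_j+h_j|)_+\le|h_j|$. By (4), the left side is at least $-|h_j|^2/(2\gamma)$, while $r'W_jh_j=0$.
* If $j\in S_1$, then $\tilde\theta_j=0$. By (4), the left side is at least $\lambda|h_j|-|h_j|^2/(2\gamma)$, while $r'W_jh_j=(\Pi r)'W_jh_j\le\eta\sqrt{\bar\kappa}\,|h_j|\le\lambda|h_j|$.

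Moving from $\tilde\theta$ to $\tilde\theta+h$ changes the least squares term of $L$ by $\frac12\|Wh\|^2-r'Wh$. On adding the $p$ inequalities, the linear terms cancel:

$$L(\tilde\theta+h)-L(\tilde\theta)\ge\frac12\Big(\kappa-\frac1\gamma\Big)\sum_{j=1}^p|h_j|^2>0\qquad(h\ne0).$$

So $\tilde\theta$ is the unique minimizer, and its zero groups are exactly those in $S_1$. The derived estimators then coincide by definition.

It remains to check that (11) has probability tending to one. Since $\Pi$ has rank at most $pm$,

$$E(\eta^2\mid\text{covariates})\le\frac{\sigma^2pm+\|\delta\|^2}{n}\le Cm^{-2d}.$$

As $d>1/2$, we have $m=o(\sqrt n)$, and Lemma 1 gives $\kappa\ge c/m$ and $\bar\kappa\le C/m$ with probability tending to one. By Markov's inequality,

$$\eta/\sqrt\kappa=O_p\big(m^{-(2d-1)/2}\big),\qquad\eta\sqrt{\bar\kappa}=O_p\big(m^{-(2d+1)/2}\big)=O_p(n^{-1/2}). \tag{12}$$

By (8), these are $o_p(\theta_*-\gamma\lambda)$ and $o_p(\lambda)$ respectively, which gives (11). ∎

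The following lemma supplies the standard eigenvalue bounds, which HWM use without proof. It concerns the design only.

**Lemma 1.** *Suppose that the covariate vectors are i.i.d. and satisfy (A3), with $p$ fixed and $m=o(\sqrt n)$. With probability tending to one,*

$$c\|h\|^2/m\le\|Wh\|^2\le C\|h\|^2/m\qquad\text{for all }h\in\mathbb R^{pm}.$$

*On this event, for either norm, $c\|h_j\|\le|h_j|\le C\|h_j\|$, $\ \kappa\ge c_{\min}/C\ge c/m$ and $\bar\kappa\le C/m$.*

### Proof of Lemma 1

For $v=(v_1,\dots,v_p)$ with $v_j\in\mathbb R^{m+2}$, put $s_j=v_j'B$ and $s_v(x)=\sum_js_j(x_j)$.

*Population variance.* By (3) and the bounded marginals, $\operatorname{Var}s_v\le C\|v\|^2/m$. For the reverse inequality, suppose $\int_a^b s_j=0$ for all $j$, and put $\tau^2=\operatorname{Var}s_v$.

Fix $j$. By (A3) and compactness, $[a,b]$ is covered by the $j$th sides $I$ of finitely many relatively open boxes on which the density is bounded below. Under the uniform distribution on a box, the variances of the $s_j(x_j)$ add. Therefore $\int_I(s_j-\bar s_I)^2\le C\tau^2$, where $\bar s_I$ is the average of $s_j$ on $I$.

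If two sides overlap, the triangle inequality on the overlap shows that their averages differ by at most $C\tau$. Since $[a,b]$ is connected, all the averages are within $C\tau$ of one number $\bar s$. Thus $\|s_j\|_2\le\|s_j-\bar s\|_2\le C\tau$, and (3) gives $\operatorname{Var}s_v\ge c\|v\|^2/m$.

*Empirical variance.* The vector $\mathbf B=(B(x_1)',\dots,B(x_p)')'$ satisfies $\|\mathbf B\|^2\le p$. The sample means of $\mathbf B$ and $\mathbf B\mathbf B'$ therefore have mean squared errors at most $p/n$ and $p^2/n$, in the Euclidean and Frobenius norms. So the empirical and population covariance matrices of $\mathbf B$ differ by $O_p(n^{-1/2})=o_p(1/m)$ in operator norm. With probability tending to one, both bounds above then hold for the empirical variance $\operatorname{Var}_ns_v$, uniformly in $v$.

*Profiling.* The vector $\sqrt n\,Wh$ is the residual of $Zh$ after regression on the constant and the covariates. Hence $\|Wh\|^2\le\operatorname{Var}_ns_v$ for $v_j=Uh_j$, which gives the upper bound.

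Also, $\|Wh\|^2=\operatorname{Var}_ns_v$ for some $v$ with $v_j-Uh_j\in N$ for all $j$. Adding constants to the $s_j$ preserves both properties, so we may take $\int_a^b s_j=0$. Since $Uh_j\perp N$, we have $\|v\|\ge\|h\|$, which gives the lower bound.

The final assertions follow from (7), because $|h_j|^2=m\|W_jh_j\|^2$ under (N2). ∎

### Proof of Corollary 1

Let $c$ be a constant with $P(\kappa\ge c/m)\to1$, and choose $\omega\in(0,1]$ with $\omega^2<c\gamma_0$. Let $L'$ be the criterion (5) with parameters $\lambda'=\omega\lambda$ and $\gamma'=\gamma/\omega^2$. Then $\gamma'\kappa>1$ with probability tending to one, and $\gamma'\lambda'=m\gamma_0\lambda/\omega=o(\sqrt m)$. By (9), Theorem 1 applies to $L'$.

Now write

$$\rho_\gamma(t;\lambda)=\tfrac12\gamma\lambda^2\big\{1-(1-t/(\gamma\lambda))_+^2\big\}.$$

Since $\gamma'\lambda'^2=\gamma\lambda^2$ and $\gamma'\lambda'\ge\gamma\lambda$, we have $L'\le L$ everywhere. Equality holds at any point whose groups are all either zero or of norm at least $\gamma'\lambda'$. With probability tending to one, $\tilde\theta$ is such a point and is the unique minimizer of $L'$. In that case,

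$$L(\theta)\ge L'(\theta)>L'(\tilde\theta)=L(\tilde\theta)\qquad\text{for all }\theta\ne\tilde\theta.\qquad∎$$
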